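# A Hybrid Steepest Descent Algorithm for an Equilibrium Problem and Infinitely Many Bounded Hemicontinuous Pseudo-Contractions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan proved strong convergence of a hybrid steepest descent scheme for a Lipschitzian, strongly monotone variational inequality posed over the common solutions of a monotone equilibrium problem and infinitely many strict pseudo-contractions. We obtain the same conclusion, by a modified scheme, for pseudo-contractions that are only hemicontinuous and bounded on bounded sets, provided a common solution exists. Each step evaluates one member of the family at one point. No line search, inner loop, Lipschitz constant, or resolvent of these mappings is used. For a suitable choice of parameters, the residuals of any fixed finite set of constraints are $O(N^{-1/4})$ at the best of the first $N$ iterates. In infinite dimensions no deterministic method improves this order uniformly, even for two strict pseudo-contractions with unrestricted constants $\kappa<1$.

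## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $G:H\to H$ and a closed convex set $\Omega$, the variational inequality $\mathrm{VI}(G,\Omega)$ asks for $x^*\in\Omega$ with
$$\langle Gx^*,p-x^*\rangle\ge0,\quad\forall p\in\Omega.\tag{1}$$
We use the following terminology.

(i) $A:H\to H$ is *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, where $\eta>0$.

(ii) $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* [1], where $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.\tag{2}$$

(iii) $S$ is a *pseudo-contraction* if (2) holds with $\kappa=1$, or equivalently if $I-S$ is monotone.

(iv) $S$ is *hemicontinuous* if it is continuous from each segment of $C$ to the weak topology. It is *bounded* if it maps bounded sets to bounded sets.

Strict pseudo-contractions are Lipschitzian, hence bounded and hemicontinuous. We write $\mathrm{Fix}(S)$ for the fixed point set. For $F:C\times C\to\mathbb R$, the equilibrium problem has the solution set
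$$\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.$$

The hybrid steepest descent method is due to Yamada [2]. Tian [3] merged it with the viscosity method, and He and Sun [4] treated infinite families by weighted averages. Building on these papers, Duan [5] considered $\kappa_i$-strict pseudo-contractions $S_i$ and the scheme
$$u_n=T_{r_n}x_n,\qquad y_n=\beta_nx_n+(1-\beta_n)\sum_{i=1}^n\frac{\omega_i}{s_n}S_i'u_n,\qquad x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nA)y_n.\tag{3}$$
Here $T_r$ is the resolvent of $F$, $s_n=\omega_1+\dots+\omega_n$, and $S_i'=\theta_iI+(1-\theta_i)S_i$ with $\theta_i\in[\kappa_i,1)$. Theorem 13 of [5] gives strong convergence to the solution of (1) for $G=\mu A-\gamma V$ and $\Omega=\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{EP}(F)$. Related theorems cover demicontractive and quasi-nonexpansive mappings [6, 7]. Recent preprints study vanishing $r_n$ [8], weight-dependent rates [9], and rates under error bounds [10].

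The case $\kappa=1$ is different, because no relaxation of $S$ need be quasi-nonexpansive. Lipschitzian mappings can be handled by Ishikawa or extragradient steps [11, 12]. Line searches replace the Lipschitz condition, in infinite dimensions, by uniform continuity on bounded sets [13]. Common fixed points of merely continuous pseudo-contractions have been approximated through their resolvents [14], which requires solving nonlinear problems at every step. Bruck's explicit iteration [15] and the bundle method of Burachik, Sagastizábal, and Svaiter [16] need no uniform continuity, but they treat one operator. A family cannot be reduced to one operator by averaging, since an average of pseudo-contractions may have extra fixed points (Example 10).

In this paper we keep the form of (3) and replace $S_i'$ by the projection onto a half-space that summarizes earlier values of $S_i$. Theorem 8 gives strong convergence for countably many bounded hemicontinuous pseudo-contractions with $\Omega\neq\emptyset$. It admits all the sequences $\alpha_n,\beta_n,r_n$ of [5], and step $n$ costs one evaluation of the family instead of $n$. We know of no earlier strongly convergent scheme for such families that uses a bounded number of evaluations per step and no resolvents of the $S_i$. Theorems 13 and 14 show that $N^{-1/4}$ is the optimal deterministic, dimension-free rate for the constraint residuals in this class.

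Several ingredients are borrowed. Averaging points of a monotone graph is the transportation formula used in [16]. Separating half-spaces and error measures for inexact resolvents go back to Solodov and Svaiter [17, 18]. Locating a solution by averaging quadratics, or balls, appears in [19, 20]. Our contribution is to show that one such averaging step per visit suffices, although the point whose resolvent is being located keeps moving.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The bifunction $F$ is subject to the usual conditions, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [21–23]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one point $u=T_rx\in C$ with*
$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$
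*The mapping $T_r$ is firmly nonexpansive, and $\mathrm{Fix}(T_r)=\mathrm{EP}(F)$ is closed and convex. Moreover, $\|T_rx-T_sx\|\le|1-s/r|\,\|T_rx-x\|$ for $r,s>0$.*

The next lemma is standard; we recall its proof.

**Lemma 2.** *Assume (A1)–(A4). If $u_n=T_{r_n}x_n\rightharpoonup u$, $x_n-u_n\to0$, and $\liminf r_n>0$, then $u\in\mathrm{EP}(F)$.*

*Proof.* By (A2), $F(y,u_n)\le\langle y-u_n,u_n-x_n\rangle/r_n\to0$. Hence $F(y,u)\le0$ for all $y\in C$, by (A4). For $y_t=ty+(1-t)u$ with $0<t<1$, we get
$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,u)\le tF(y_t,y).$$
Now (A3) gives $F(u,y)\ge0$. □

**Lemma 3** (see [24]). *If $J:C\to C$ is nonexpansive, then $\mathrm{Fix}(J)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup u$, and $u_n-Ju_n\to0$, then $Ju=u$.*

In the rest of this section, $S:C\to C$ is a hemicontinuous pseudo-contraction and $B=I-S$. The following resolvent is needed only in the analysis.

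**Lemma 4.** *For each $u\in C$ there is a unique $Ju\in C$ with $2Ju-SJu=u$. The mapping $J$ is nonexpansive and $\mathrm{Fix}(J)=\mathrm{Fix}(S)$.*

*Proof.* A monotone hemicontinuous operator on $C$, added to the normal cone of $C$, is maximal monotone [25, Theorem 3]. Minty's theorem [24] therefore gives $z\in C$ with $\langle Bz+z-u,p-z\rangle\ge0$ for all $p\in C$. Taking $p=(u+Sz)/2$ yields $2z-Sz=u$. Uniqueness and nonexpansiveness follow because $I+B$ is $1$-strongly monotone. The last assertion is immediate from the equation. □

**Definition 5.** For $z\in C$ let $[z]=(z,Sz,\langle z-Sz,z\rangle)\in C\times C\times\mathbb R$. A *record* of $S$ is a finite convex combination $\xi=(a,b,c)$ of such triples. For a record $\xi$ and $u\in C$, set
$$Q(\xi)=\{p\in H:\langle a-b,p\rangle\le c\},\qquad R(\xi,u)=\Big(\Big\|\frac{u+b}2-a\Big\|^2+c-\langle a-b,a\rangle\Big)^{1/2}.$$

**Lemma 6.** *Let $\xi=(a,b,c)$ be a record, let $u,u'\in C$, and put $z=(u+b)/2$. Then:*

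(i) *$c\ge\langle a-b,a\rangle$, so $R(\xi,u)$ is well defined, and $Q(\xi)$ is either $H$ or a closed half-space and contains $\mathrm{Fix}(S)$;*

(ii) *$|R(\xi,u)-R(\xi,u')|\le\frac12\|u-u'\|$;*

(iii) *$\|Ju-z\|\le R(\xi,u)$;*

(iv) *$\|u-Ju\|\le\operatorname{dist}(u,Q(\xi))+2R(\xi,u)$.*

*Proof.* Average the inequality $\langle Bw-Bp,w-p\rangle\ge0$ over the points $w$ that form $\xi$. This gives
$$\langle a-b,p\rangle-c+\langle Bp,a-p\rangle\le0,\quad\forall p\in C.\tag{4}$$
The choices $p=a$ and $p\in\mathrm{Fix}(S)$ prove (i). Assertion (ii) follows from (i) and the triangle inequality in $H\times\mathbb R$.

Write $R=R(\xi,u)$. Completing the square, we have
$$\varphi_\xi(p):=\langle a-b,p\rangle-c+\langle p-u,p-a\rangle=\|p-z\|^2-R^2,\quad p\in H.\tag{5}$$
For $p=Ju$ we have $Bp=u-p$, so (4) says that $\varphi_\xi(Ju)\le0$. This is (iii).

For (iv), it now suffices to show that $\operatorname{dist}(u,Q(\xi))\ge\|u-z\|-R$ when the right side is positive. In that case (5) gives $\langle a-b,u\rangle-c=\|u-z\|^2-R^2>0$, and $a\ne b$ by (i). Also $a-b=(a-z)+(u-z)$ and $\|a-z\|\le R$. Hence
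$$\operatorname{dist}(u,Q(\xi))=\frac{\|u-z\|^2-R^2}{\|a-b\|}\ge\|u-z\|-R.\qquad\square$$

To *refresh* $\xi=(a,b,c)$ at $u\in C$ means to compute
$$z=\frac{u+b}2,\qquad t=\min\Big\{1,\frac{2R(\xi,u)^2}{\|b-Sz\|^2}\Big\},\qquad\xi^+=(1-t)\xi+t[z],\tag{6}$$
with $t=1$ if $Sz=b$. Note that $z\in C$ and that $S$ is evaluated once.

**Lemma 7.** *The record $\xi^+$ satisfies $R(\xi^+,u)^2\le(1-t/2)R(\xi,u)^2$.*

*Proof.* Put $R=R(\xi,u)$ and $h=b-Sz=2z-u-Sz$. The function $\varphi_\xi$ in (5) depends affinely on $\xi$, and $\varphi_{[z]}(p)=\|p-z\|^2+\langle h,p-z\rangle$. Thus
$$\varphi_{\xi^+}(p)=\|p-z\|^2+t\langle h,p-z\rangle-(1-t)R^2.$$
By (5), $R(\xi^+,u)^2=-\min_H\varphi_{\xi^+}=(1-t)R^2+t^2\|h\|^2/4$. Since $t\|h\|^2\le2R^2$, the claim follows. □

## 3. Main Result

From now on, $A:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, $V:H\to H$ is $l$-Lipschitzian, and $\mu,\gamma>0$ satisfy
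$$\sigma:=\mu\eta-\gamma l>0.$$
Then $G=\mu A-\gamma V$ is Lipschitzian and $\sigma$-strongly monotone, so (1) has a unique solution on every nonempty closed convex set. We fix weights $\omega_i>0$ with $\sum_i\omega_i=1$ and put $s_n=\sum_{i\le n}\omega_i$.

We also fix indices $i(1),i(2),\dots$ such that, for each $i$, there is an integer $p_i$ for which every $p_i$ consecutive terms include $i$. An example is the sequence $1,2,1,3,1,2,1,4,\dots$, where $2^{i(n)-1}$ is the largest power of $2$ dividing $n$ and $p_i=2^i$.

Given $x_1\in H$, step $n$ of the algorithm is as follows.

(a) Compute $u_n=T_{r_n}x_n$ and let $i=i(n)$.

(b) If $i$ occurs for the first time, let $\xi_{n,i}=\xi_i^0=[u_n]$, formed with $S_i$. Otherwise take whichever of $\xi_{n-1,i}$ and $\xi_i^0$ has the smaller value of $R(\cdot,u_n)$, the former in a tie. Refresh it at $u_n$ by (6), with $S=S_i$, to obtain $\xi_{n,i}$. All other existing records are kept: $\xi_{n,j}=\xi_{n-1,j}$.

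(c) Put $Q_{n,j}=Q(\xi_{n,j})$, or $Q_{n,j}=H$ if $j$ has not yet occurred. With $P_Q$ the metric projection onto $Q$, compute
$$y_n=\beta_nx_n+(1-\beta_n)\sum_{j=1}^n\frac{\omega_j}{s_n}P_{Q_{n,j}}u_n,\qquad x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nA)y_n.\tag{7}$$

The projections in (7) have closed forms. For the index sequence above, at most $1+\log_2n$ of them differ from the identity.

**Theorem 8.** *Let $A,V,\mu,\gamma,\{\omega_i\}$, and $\{i(n)\}$ be as above, and let $F$ satisfy (A1)–(A4). Let $S_i:C\to C$, $i\ge1$, be bounded hemicontinuous pseudo-contractions with $\Omega=\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{EP}(F)\ne\emptyset$. Suppose that*

(i) *$\alpha_n\in(0,1)$ and $\sum_n\alpha_n=\infty$;*

(ii) *$\beta_n\in[0,1)$ and $\alpha_n/(1-\beta_n)\to0$;*

(iii) *$r_n>0$, $\liminf r_n>0$, and either $\limsup\beta_n<1$ or $r_{n+1}/r_n\to1$.*

*Then the sequence $\{x_n\}$ generated by (a)–(c) converges strongly to the unique solution $x^*$ of $\mathrm{VI}(\mu A-\gamma V,\Omega)$.*

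*Proof.* Let $J_i$ be the resolvent of $S_i$ from Lemma 4. By Lemmas 1, 3, and 4, $\Omega$ is closed and convex, so $x^*$ exists. Put $\lambda_n=1-\beta_n$, $E_n=\|x_n-x^*\|^2$, and
$$d_n=\|x_n-u_n\|^2+\sum_{i=1}^n\frac{\omega_i}{s_n}\operatorname{dist}(u_n,Q_{n,i})^2,\qquad D_n=\lambda_nd_n.$$
Note that $\alpha_n\to0$ by (ii). We proceed in five steps.

*Step 1. The iterates are bounded.* By Lemma 6(i), $x^*\in Q_{n,i}$ for all $n$ and $i$. Firm nonexpansiveness of $T_{r_n}$ and of the projections gives
$$\sum_{i=1}^n\frac{\omega_i}{s_n}\|P_{Q_{n,i}}u_n-x^*\|^2\le E_n-d_n.$$
Using also the convexity of $\|\cdot\|^2$, we obtain
$$D_n\le d_n\le E_n,\qquad\|y_n-x^*\|^2\le E_n-D_n,\qquad\|y_n-x_n\|\le\lambda_n\sqrt{2d_n}.\tag{8}$$

Write $x_{n+1}=y_n-\alpha_ng_n$ with $g_n=\mu Ay_n-\gamma Vx_n$. By (8), $\|g_n\|\le\|Gx^*\|+(\mu k+\gamma l)\sqrt{E_n}$, so $\|g_n\|^2\le K_0(1+E_n)$ for a constant $K_0$. Moreover,
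$$\langle g_n,y_n-x^*\rangle\ge\mu\eta\|y_n-x^*\|^2-\gamma lE_n+\langle Gx^*,y_n-x^*\rangle.$$
Let $n$ be so large that $4\mu\eta\alpha_n\le1$ and $K_0\alpha_n\le\sigma$. Expanding $\|y_n-x^*-\alpha_ng_n\|^2$ then gives
$$E_{n+1}\le(1-\sigma\alpha_n)E_n-\tfrac12D_n+2\alpha_n\langle Gx^*,x^*-y_n\rangle+K_0\alpha_n^2.\tag{9}$$
Since $2\langle Gx^*,x^*-y_n\rangle\le\frac\sigma2E_n+\frac2\sigma\|Gx^*\|^2$, it follows that
$$E_{n+1}\le\max\{E_n,\ 4\|Gx^*\|^2/\sigma^2+2\}.$$
Hence $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, $\{g_n\}$, and $\{d_n\}$ are bounded.

*Step 2. Let $R_{n,i}=R(\xi_{n,i},u_n)$ for $n\ge p_i$. For each $i$ there is $M_i>0$ such that*
$$R_{n,i}\le\frac{M_i}{\sqrt m}+\frac12\sum_{j=n-mp_i}^{n-1}\|u_{j+1}-u_j\|\quad\text{for all }m\ge1,\ n\ge(m+1)p_i.\tag{10}$$

Fix $i$. By Step 1, $\rho_i=\sup_nR(\xi_i^0,u_n)$ is finite. Consider a refresh of the $i$th record at step $n$. By rule (b), the record $\xi=(a,b,c)$ being refreshed has $R:=R(\xi,u_n)\le\rho_i$. By Lemma 6(iii), the evaluation point $z$ satisfies
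$$\|z-x^*\|\le\rho_i+\|J_iu_n-x^*\|\le\rho_i+\|u_n-x^*\|.$$
These points therefore lie in a bounded subset of $C$. Since $S_i$ is bounded, there is $M_i>\sqrt2\rho_i$ with $\|b-S_iz\|=\|2z-u_n-S_iz\|\le M_i$ at every such refresh. Thus $t\ge2R^2/M_i^2$ in (6), and Lemma 7 gives
$$R_{n,i}^2\le R^2(1-R^2/M_i^2)\le\psi(R)^2,\qquad\text{where }\ \psi(s)=\frac s{\sqrt{1+s^2/M_i^2}}.$$
The function $\psi$ is increasing and $1$-Lipschitzian on $[0,\infty)$. Its $m$th iterate is $s(1+ms^2/M_i^2)^{-1/2}\le M_i/\sqrt m$.

For $n>p_i$, put $\widetilde R_n=R_{n-1,i}+\frac12\|u_n-u_{n-1}\|$. Lemma 6(ii) and rule (b) show that
$$R_{n,i}\le\psi(\widetilde R_n)\ \text{ if }i(n)=i,\qquad R_{n,i}\le\widetilde R_n\ \text{ otherwise}.\tag{11}$$
At least $m$ of the steps $n-mp_i+1,\dots,n$ refresh the $i$th record. Iterating (11) over these steps, and using $\psi(s+s')\le\psi(s)+s'$ for $s,s'\ge0$, proves (10).

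*Step 3. There are a constant $K_1$ and a sequence $\delta_n\to0$ with*
$$\|u_{n+1}-u_n\|\le K_1\big(\sqrt{D_n}+\sqrt{D_{n+1}}\big)+\delta_n.\tag{12}$$

By (8),
$$\|x_{n+1}-x_n\|\le\sqrt{2\lambda_nD_n}+\alpha_n\|g_n\|.\tag{13}$$
If $\limsup\beta_n<1$, then $\inf_n\lambda_n>0$. Since $\|x_n-u_n\|^2\le D_n/\lambda_n$, (12) follows from the triangle inequality. If $r_{n+1}/r_n\to1$, it follows from Lemma 1, which gives
$$\|u_{n+1}-u_n\|\le\|x_{n+1}-x_n\|+|1-r_{n+1}/r_n|\,\|u_n-x_n\|.$$

*Step 4. For every $\varepsilon>0$ there is an integer $q\ge1$ such that*
$$\langle Gx^*,x^*-y_n\rangle\le\varepsilon+q\Big(d_n+\sum_{j=1}^qD_{n-j}\Big),\quad\forall n\ge2q.\tag{14}$$

Suppose not. Then, for some $\varepsilon>0$ and every $q$, (14) fails at an index $n_q\ge2q$. The left side is bounded. Hence, as $q\to\infty$, we have $d_{n_q}\to0$ and $D_{n_q-j}\to0$ for each fixed $j\ge0$.

Fix $i$. By (10) and (12), $\limsup_qR_{n_q,i}\le M_i/\sqrt m$ for every $m$, so $R_{n_q,i}\to0$. Also $\operatorname{dist}(u_n,Q_{n,i})^2\le d_n/\omega_i$ for $n\ge i$. Lemma 6(iv) now gives
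$$\|u_{n_q}-J_iu_{n_q}\|\to0.$$

Pass to a subsequence along which $u_{n_q}\rightharpoonup u$. Lemmas 3 and 4 show that $u\in\mathrm{Fix}(S_i)$ for all $i$. Since $x_{n_q}-u_{n_q}\to0$, Lemma 2 gives $u\in\mathrm{EP}(F)$. By (8), $y_{n_q}\rightharpoonup u$ as well. Therefore $\langle Gx^*,x^*-u\rangle\ge\varepsilon$ with $u\in\Omega$, which contradicts (1).

*Step 5. We have $x_n\to x^*$.* Fix $\varepsilon>0$ and take $q$ from Step 4. For large $n$, condition (ii) gives $2q\alpha_n\le\lambda_n/4$ and $K_0\alpha_n\le\varepsilon$. Then (9) and (14) yield
$$E_{n+1}\le(1-\sigma\alpha_n)E_n+3\varepsilon\alpha_n-\tfrac14D_n+2q\alpha_n\sum_{j=1}^qD_{n-j}.\tag{15}$$
To absorb the last sum, define
$$Z_n=\zeta\sum_{j=1}^q(q+1-j)D_{n-j},\quad n>q.$$
Because $\{D_n\}$ is bounded, we can choose $\zeta>0$ so that $q\zeta\le1/4$ and $\sigma Z_n\le\varepsilon$ for all $n>q$. We have
$$Z_{n+1}-Z_n=q\zeta D_n-\zeta\sum_{j=1}^qD_{n-j}.$$
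Add this identity to (15). As soon as $2q\alpha_n\le\zeta$, we get
$$E_{n+1}+Z_{n+1}\le(1-\sigma\alpha_n)(E_n+Z_n)+4\varepsilon\alpha_n.$$
From then on, the positive part of $E_n+Z_n-4\varepsilon/\sigma$ is multiplied by at most $1-\sigma\alpha_n$ at each step. It tends to zero by (i). Thus $\limsup E_n\le4\varepsilon/\sigma$, and $\varepsilon$ was arbitrary. □

**Remark 9.** Theorem 13 of [5] assumes that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $\liminf r_n>0$, $|r_{n+1}-r_n|\to0$, and $\gamma l<\mu(\eta-\mu k^2/2)$. These conditions imply ours, so every problem treated there is solved by (a)–(c) with the same parameters. The constants $\kappa_i$ need not be known. Our boundedness assumption requires no uniformity in $i$, and it holds automatically if $C$ is bounded.

## 4. Examples and Rate of Convergence

We first show that (3) has to be changed when $\kappa_i=1$.

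**Example 10.** Let $H=C=\mathbb R^2$ and $F\equiv0$, and let $U$ be the rotation by a right angle. Given the weights and any $\theta_i\in[0,1)$, put
$$S_1=I-\frac{U}{\omega_1(1-\theta_1)},\qquad S_2=I+\frac{U}{\omega_2(1-\theta_2)},\qquad S_i=I\quad(i\ge3).$$
These are linear pseudo-contractions, and $\Omega=\{0\}$. However, $\sum_{i\le n}(\omega_i/s_n)S_i'=I$ for $n\ge2$. Take $A=I$, $\mu=\gamma=1$, and $V\equiv v\ne0$. For $n\ge2$, scheme (3) becomes $x_{n+1}=\alpha_nv+(1-\alpha_n)x_n$, whatever $\beta_n$ is. Under (i)–(iii) it converges to $v\notin\Omega$, whereas (a)–(c) converges to $0$.

The next mapping is covered by Theorem 8 but not by results that require uniform continuity.

**Example 11.** On $H=C=\ell^2$ define $(Bx)_j=\min\{1,j\max\{x_j-1,0\}\}$. Then $B$ is monotone and $\|Bx\|\le\|x\|$. It is continuous, because near any given point only a fixed finite set of its coordinates can be nonzero. So $S=I-B$ is a bounded continuous pseudo-contraction. For the unit vectors $e_j$ we have $Be_j=0$ and $B((1+1/j)e_j)=e_j$. Hence $S$ is not uniformly continuous on bounded sets.

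Without a modulus of continuity, $\|x-Sx\|$ may be large very close to a fixed point. We therefore measure how close $x$ is to an approximate fixed point.

**Definition 12.** The *residual* of $S:C\to C$ at $x\in H$ is
$$\operatorname{res}(S,x)=\inf_{z\in C}\max\{\|z-x\|,\|z-Sz\|\}.$$

The point $z=J_iu_n$ satisfies $z-S_iz=u_n-z$. Hence Lemma 6(iv) gives, for $n\ge p_i$,
$$\operatorname{res}(S_i,x_n)\le\Gamma_{n,i}:=\|x_n-u_n\|+\operatorname{dist}(u_n,Q_{n,i})+2R_{n,i}.\tag{16}$$
The bound $\Gamma_{n,i}$ can be computed without further evaluations of $S_i$.

**Theorem 13.** *In the setting of Theorem 8, let $r_n=r>0$ and $\alpha_n=1/(n+1)$. Fix $i$ and put*
$$\mathcal R_N=\frac1N\sum_{n=2N}^{3N-1}\Big(\|x_n-T_rx_n\|^2+\operatorname{res}(S_i,x_n)^2\Big).$$

(i) *If $\beta_n=1-n^{-1/2}$, then $\mathcal R_N\le KN^{-1/2}$ for all $N$. The constant $K$ depends only on $\mu,\gamma,k,\eta,l,i,\omega_i,p_i$ and on upper bounds for $\|x_1-x^*\|$, for $\|Gx^*\|$, and for $I-S_i$ on balls about $x^*$.*

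(ii) *If $S_i$ is Lipschitzian and $\beta_n=\beta\in[0,1)$, then $\mathcal R_N=O(N^{-1})$.*

*In both cases $x_n\to x^*$.*

*Proof.* Both choices of parameters satisfy the conditions of Theorem 8. Below, $K$ denotes varying constants independent of $N$. In case (i) they depend only on the listed quantities, as do the bounds in Steps 1 and 2. Each summand of $\mathcal R_N$ is at most $2E_n$, so we may assume that $N$ is large.

Summing (9) over $N\le n\le3N$ gives $\sum_{n=N}^{3N}D_n\le K$. Since $r_n$ is constant, $\|u_{n+1}-u_n\|\le\|x_{n+1}-x_n\|$. Together with (13), this yields
$$\sum_{n=N}^{3N}d_n\le\frac K{\lambda_{3N}},\qquad\sum_{n=N}^{3N}\|u_{n+1}-u_n\|^2\le K\lambda_N.\tag{17}$$
We also have $\Gamma_{n,i}^2\le3(1+1/\omega_i)d_n+12R_{n,i}^2$. By (16), it remains to estimate $\sum R_{n,i}^2$.

(i) Take $m=\lceil\sqrt N\rceil$, with $N$ so large that $mp_i\le N$. By (10), the Cauchy–Schwarz inequality, and (17),
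$$\sum_{n=2N}^{3N-1}R_{n,i}^2\le\frac{2NM_i^2}m+\frac{(mp_i)^2}2\sum_{j=N}^{3N}\|u_{j+1}-u_j\|^2\le K\sqrt N.$$
Therefore $\sum_{n=2N}^{3N-1}\Gamma_{n,i}^2\le K\sqrt N$.

(ii) Let $L$ be a Lipschitz constant of $S_i$. At a refresh, Lemma 6(iii) gives
$$\|b-S_iz\|=\|(2I-S_i)z-(2I-S_i)J_iu_n\|\le(2+L)R(\xi,u_n).$$
By Lemma 7, (11) then holds with $\psi(s)$ replaced by $\vartheta s$, where $\vartheta=(1-(2+L)^{-2})^{1/2}<1$. Hence, for $n\ge N$,
$$R_{n,i}\le\vartheta^{\lfloor(n-N)/p_i\rfloor}R_{N,i}+\frac12\sum_{j=N}^{n-1}\vartheta^{\lfloor(n-j)/p_i\rfloor}\|u_{j+1}-u_j\|.$$
The numbers $R_{N,i}$ are bounded, by (10) with $m=1$. Young's convolution inequality and (17) give $\sum_{n=2N}^{3N-1}R_{n,i}^2\le K$. Therefore $\sum_{n=2N}^{3N-1}\Gamma_{n,i}^2\le K$. □

In case (i), fix a finite set of indices and choose $n\in[2N,3N)$ to minimize the sum of $\Gamma_{n,i}^2$ over that set. The proof shows that all the corresponding residuals at $x_n$ are $O(N^{-1/4})$. This point is found with fewer than $3N$ evaluations of the whole family. The estimate concerns the constraints; we claim no rate for $\|x_n-x^*\|$.

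We finish by showing that the exponent $1/4$ cannot be improved. The proof uses the resisting oracle technique of Nemirovsky and Yudin [26].

**Theorem 14.** *Let $H$ be infinite-dimensional and $N\ge1$. Consider a deterministic procedure that makes at most $N$ evaluations of two mappings, at adaptively chosen points, and returns a point $x$. There are strict pseudo-contractions $S_+,S_-:H\to H$, with a common fixed point of norm $1$ and with $\|z-S_\pm z\|\le\sqrt2$ for all $z$, for which*
$$\max\{\operatorname{res}(S_+,x),\operatorname{res}(S_-,x)\}\ge\tfrac1{20}N^{-1/4}.$$

*Proof.* We may assume that exactly $N$ evaluations are made. Put
$$\delta=(2N)^{-1/2},\qquad\varepsilon=\sqrt{\delta/2}=2^{-3/4}N^{-1/4},\qquad\nu=\frac\delta{4N},\qquad\tau=\frac\nu{10}.$$
Let $\chi\ge0$ be the convex function with $\chi(0)=0$ and $\chi'(s)=\max\{-1,\min\{1,s\}\}$.

*Step 1. The mappings.* For orthonormal vectors $e_0,\dots,e_{2N}$, to be chosen below, define
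$$f(z)=\max_{1\le j\le2N}(\langle e_j,z\rangle-j\nu),\qquad f_\pm(z)=\max\Big\{f(z)+\chi(\langle e_0,z\rangle\mp\varepsilon),\,-\frac{2\delta}3\Big\}.$$
The functions $f_\pm$ are convex and $\sqrt2$-Lipschitzian. Let $\Pi_\pm$ be the proximal mapping of $\tau f_\pm$, and set $B_\pm=(I-\Pi_\pm)/\tau$ and $S_\pm=I-B_\pm$. Then $B_\pm z\in\partial f_\pm(\Pi_\pm z)$, so $\|B_\pm z\|\le\sqrt2$ and $\|z-\Pi_\pm z\|\le\sqrt2\tau$. Since $I-\Pi_\pm$ is firmly nonexpansive [24], $S_\pm$ satisfies (2) with $\kappa=1-2\tau$.

At the unit vector $p=-\delta\sum_{j=1}^{2N}e_j$ we have $f(p)+\chi(\mp\varepsilon)\le-3\delta/4$. Thus $p$ minimizes both $f_+$ and $f_-$, and it is a common fixed point.

*Step 2. The choice of the vectors.* Fix $e_0$. When the $j$th query point $z_j$ is received, choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to $z_1,\dots,z_j$. After the output $x$ is produced, choose $e_{N+1},\dots,e_{2N}$ orthogonal to the earlier vectors, to all query points, and to $x$.

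On the ball of radius $\nu/2$ about $z_j$, the $j$th term of $f$ is at least $-j\nu-\nu/2>-2\delta/3$, and every later term is at most $-j\nu-\nu/2$. So the restrictions of $f_\pm$ to this ball depend only on $e_0,\dots,e_j$. As $\sqrt2\tau<\nu/2$, these restrictions determine $S_\pm z_j$. Each query can therefore be answered when it is made, consistently with the final mappings.

*Step 3. The residual.* Suppose that $\langle e_0,x\rangle\le0$; the other case is symmetric and uses $S_-$. Let $\|z-x\|\le N^{-1/4}/20$ and $z'=\Pi_+z$. Since $\sqrt2\tau=N^{-3/2}/40$, we have $\|z'-x\|\le N^{-1/4}/10\le1/10$.

By Bessel's inequality, some $j>N$ satisfies $|\langle e_j,z'\rangle|\le1/(10\sqrt N)<\delta/6$. Hence $f(z')>-\delta/6-2N\nu=-2\delta/3$. It follows that $f_+=f+\chi(\langle e_0,\cdot\rangle-\varepsilon)$ near $z'$. Since $f$ is constant in the direction $e_0$,
$$\|z-S_+z\|\ge|\langle B_+z,e_0\rangle|=|\chi'(\langle e_0,z'\rangle-\varepsilon)|\ge\big(2^{-3/4}-\tfrac1{10}\big)N^{-1/4}>\tfrac1{20}N^{-1/4}.$$
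This proves that $\operatorname{res}(S_+,x)\ge N^{-1/4}/20$. □

To compare the two bounds, let $S_1,S_2$ be any hemicontinuous pseudo-contractions of $H$ with $\|z-S_iz\|\le\sqrt2$ for all $z$ and with a common fixed point in the unit ball. Apply Theorem 13(i) with $S_i=I$ for $i\ge3$, $F\equiv0$, $A=I$, $V=0$, $\mu=\gamma=1$, $x_1=0$, $\omega_i=2^{-i}$, and $p_i=2^i$. Its constant for $i=1,2$ is then absolute. On this class, the algorithm attains the lower bound of Theorem 14 up to a numerical factor.
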